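# SHORT IMPULSES OF THE FITZHUGH MODEL WITH DOMINANT CROSS-DIFFUSION PASS THROUGH EACH OTHER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two impulses that meet in an excitable fibre are expected to annihilate. Computations show that in media with cross-diffusion they may instead pass through each other, and such impulses have been called "quasi-solitons".

We prove that this happens in the FitzHugh model with diffusion and cross-diffusion. We assume that the rest state lies slightly above an explicit "balanced" value, so that the impulses are short, and that diffusion is positive but sufficiently weak compared with cross-diffusion. Recovery need not be slow. In this parameter domain the model has an exponentially stable traveling impulse. Two such impulses that meet head-on overlap completely, separate, and regain their shape and speed. Each is delayed by a positive amount, which we compute to leading order. In a sufficiently long fibre with sealed ends, an impulse is reflected back and forth forever.

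AMS classification scheme numbers: 35K57, 35C07, 35B35, 92C20

## 1. Introduction

A nerve impulse is followed by a refractory zone, in which the membrane is hard to excite. When two impulses meet, each runs into the refractory zone of the other, and normally both disappear. The same happens to an impulse that reaches a sealed end of the fibre, where it meets its mirror image.

The standard model of propagation is that of FitzHugh and Nagumo. For slow recovery its impulses were constructed by Hastings (1976) and Carpenter (1977), and the fast impulse was proved stable by Jones (1984) and Yanagida (1985). Berezovskaya, Camacho, Wirkus and Karev (2005) added a current driven by the gradient of the recovery variable and obtained the system

$$\varepsilon P_t=P-P^3-Q+DQ_{xx}+\sigma P_{xx},\qquad Q_t=k_1P-Q-k_2. \tag{1}$$

Here $P$ is the potential and $Q$ is the recovery variable. They described the traveling waves for $\sigma=0$ and found that the speed $\sqrt{Dk_1/\varepsilon}$ separates "slow" waves from "fast" ones. Wave profiles for $\sigma>0$ were considered by Berezovskaya (2016). We ask what happens when two impulses of model (1) collide.

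Collisions without annihilation are well documented numerically in other models. See Aslanidi and Mornev (1997) and Argentina et al. (2000) for nerve equations, Tsyganov et al. (2003) and Tsyganov and Biktashev (2014) for cross-diffusion systems, and Biktashev and Tsyganov (2016) for three-component systems. The analytical theory deals mainly with pulses that are far apart. It describes their weak interaction (Ei 2002), their approach (Scheel and Wright 2008) and their separation (Wright 2009). It also explains how very slow pulses can turn back before they touch (Ei et al. 2002, Mimura et al. 2002). We know of no earlier proof that stable impulses of an excitable reaction-diffusion system can overlap completely and re-emerge.

We give such a proof for the short impulses of model (1) when $\sigma/D$ is small and positive. Stability of a single impulse is not enough for this purpose. The impulse restores its duration at a rate that tends to zero with $\sigma/D$, while the disturbance caused by a collision does not tend to zero. We therefore follow the front and the back of each impulse separately.

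Section 2 introduces the balanced rest state of the local model. Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix.

## 2. The local model near its balanced rest state

Fix $0<\varepsilon<1$ and $k_1>\varepsilon$. We replace $k_2$ by a parameter $\mu$ that gives the position of a rest state $(p_0,q_0)$:

$$p_0=-(1-\mu)\sqrt{1-\varepsilon},\qquad q_0=p_0-p_0^3,\qquad k_2=k_1p_0-q_0 .$$

The following positive constants depend only on $\varepsilon$ and $k_1$:

$$\lambda=\frac{1-\varepsilon}{\varepsilon},\quad a=2\lambda,\quad \nu=\sqrt{\lambda/2},\quad b=\frac{k_1}{\varepsilon}-1,\quad \rho=\frac ba,\quad \beta=1+\rho,\quad \kappa=6\nu\rho .$$

Put $P=p_0+\sqrt{1-\varepsilon}\,v$ and $Q=q_0+k_1\sqrt{1-\varepsilon}\,u$. The local model ($D=\sigma=0$) becomes $u_{tt}+bu=g(v)$, $v=u_t+u$, where

$$g(v)=g_0(v)+\mu W(v)-3\lambda\mu^2v,\qquad g_0(v)=-\lambda v(v-1)(v-2),\qquad W(v)=3\lambda v(2-v). \tag{2}$$

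Since $g'(0)=-a+O(\mu)$, the rest state is stable for small $\mu$. If $k_1\ge1$, it is the only singular point. If $\varepsilon<2/3$ and $\mu$ is small, it lies on the left falling branch of the cubic nullcline, as is usual for an excitable membrane.

We call the rest state *balanced* when $\mu=0$, because the two lobes of $g_0$ have equal areas. The equation $\varphi''+g_0(\varphi)=0$ has the solution

$$\varphi(X)=1+\tanh\nu X,$$

which rises from $0$ to $2$. It will describe the edges of the impulse.

## 3. Impulses of the model with diffusion and cross-diffusion

### 3.1. *The model as a wave equation*

Let

$$c_*=\sqrt{\frac{Dk_1+\sigma}{\varepsilon}},\qquad h=\sqrt{\frac{\sigma}{Dk_1+\sigma}},$$

and from now on write $x$ for $x/c_*$. Model (1) takes the form

$$u_{tt}-u_{xx}-h^2u_{xxt}+bu=g(v),\qquad v=u_t+u. \tag{3}$$

The FitzHugh–Nagumo model is the case $h=1$, and pure cross-diffusion is the case $h=0$. A wave equation of the latter type was studied by Cartwright et al. (1997).

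For $h>0$ the quantity $h^2v+(1-h^2)u$ satisfies a semilinear heat equation, coupled to an ordinary differential equation for $u$. Hence (3) is locally well posed for bounded, uniformly continuous data $(v,u)$, and a solution continues as long as it is bounded. We work in this class and write $\|\cdot\|$ for the supremum norm in $x$.

Our standing assumption is

$$0<\mu\le\mu_0,\qquad 0<h\le\mu^2. \tag{H}$$

The second condition holds if $0<\sigma\le\mu^4k_1D$. The small number $\mu_0>0$, the constants $M$ and $L_0$, and the constants in $O(\cdot)$ depend only on $\varepsilon$ and $k_1$. The positive numbers $\delta$ and $M'$ may also depend on $\mu$ and $h$, but not on the positions of the impulses or the length of the fibre.

### 3.2. *The traveling impulse*

**Theorem 1.** *Assume* (H).

(i) *Equation* (3) *has traveling waves $(v,u)=(V,U)(\eta)$, $\eta=t\pm x/C$, whose speed $C$ and duration $w$ satisfy*

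$$C=1+3\nu\mu h\,(1+O(\mu)),\qquad w=\frac{\mu}{\rho}\,(1+O(\mu)).$$

*With $\ell=h/C$,*

$$\Big|V(\eta)-\varphi\Big(\frac{\eta}{\ell}\Big)+\varphi\Big(\frac{\eta-w}{\ell}\Big)\Big|+|U(\eta)|\le M\mu e^{-|\eta|/3}. \tag{4}$$

(ii) *If the initial data are at distance $\delta'\le\delta$ from this wave, the solution is global, and for some $T$ with $|T|\le M'\delta'$*

$$\|(v,u)(t)-(V,U)(t\pm x/C-T)\|\le M'\delta' e^{-\kappa ht/2},\qquad t\ge0 .$$

Thus the impulse is a spike of height close to $2$. Its duration is of order $\mu$, and its edges have thickness of order $h$.

### 3.3. *Head-on collision*

Consider the sum of a left-moving and a right-moving impulse,

$$S(t,x;\tau_+,\tau_-)=(V,U)(t+x/C-\tau_+)+(V,U)(t-x/C-\tau_-).$$

Their fronts meet at the time $t_c=(\tau_++\tau_-)/2$.

**Theorem 2.** *Assume* (H). *Let $t_c\ge1$, and let the initial data be within $\delta$ of $S(0,\cdot\,;\tau_+,\tau_-)$. Then the solution is global and has the following properties.*

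(i) *For all $t\ge0$, including the time of the collision,*

$$\|(v,u)(t)-S(t,\cdot\,;\tau_+,\tau_-)\|\le M\mu .$$

(ii) *Both impulses recover completely: there are numbers $T_\pm$ such that*

$$\|(v,u)(t)-S(t,\cdot\,;\tau_++T_+,\tau_-+T_-)\|\le M\mu e^{-\kappa h(t-t_c)/2},\qquad t\ge t_c .$$

(iii) *Both impulses are delayed:*

$$T_\pm=3\nu\Big(3-\frac1\beta\Big)hw\,\big(1+O(\sqrt\mu)\big)>0 .$$

### 3.4. *A fibre with sealed ends*

On the interval $[0,L]$ we require the total current $(\sigma P+DQ)_x$ to vanish at both ends. Such solutions are the restrictions of even, $2L$-periodic solutions on the line.

**Theorem 3.** *Assume* (H), *and let $L\ge L_0$ and $\tau\in\mathbb R$. Let the initial data on $[0,L]$ be within $\delta$ of $\sum_{k\in\mathbb Z}S(0,x-2kL;\tau,\tau)$. Then the solution is global. There are functions $\tau_1(t),\tau_2(t)$ with*

$$|\dot\tau_1|+|\dot\tau_2|\le Mh\mu,\qquad |\tau_2-\tau_1-w|\le M\mu\,(h+1/L),$$

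*such that for all $t\ge0$*

$$\Big\|v(t)-\sum_{k,\pm}\Big[\varphi\Big(\frac{t\pm(x-2kL)/C-\tau_1}{\ell}\Big)-\varphi\Big(\frac{t\pm(x-2kL)/C-\tau_2}{\ell}\Big)\Big]\Big\|\le M\mu .$$

On $[0,L]$ the last sum is a single spike that runs from end to end and is reflected each time.

## 4. Discussion and conclusion

### 4.1. *Comparison with the case of pure cross-diffusion*

Berezovskaya et al. (2005) found spikes only at speeds above $\sqrt{Dk_1/\varepsilon}$. At a prescribed speed this is an upper bound on $D$. In Theorem 1 the medium selects the speed. In the original units it is

$$c_*C=\sqrt{Dk_1/\varepsilon}\,\big(1+3\nu\mu h+O(\mu^2h)\big),$$

just above their threshold. Under (H), increasing $D$ therefore never blocks the impulse. Note also that their spike is a loop of the saddle point of the local model, whereas ours travels on a stable rest state.

### 4.2. *Scenario of a collision*

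The following informal picture underlies the proof. Near an edge, the potential obeys a Nagumo equation in a frame moving with speed $\pm1$. Almost all of the motion comes from the wave operator in (3), and the kinetics only corrects it. A refractory zone therefore slows the oncoming spike slightly instead of stopping it.

The two spikes overlap for a time of order $\mu$. During that time their potentials add, reaching about $4$. Each spike leaves with its height changed by $O(\mu)$ and its edges displaced by $O(h\mu)$. The height is restored in a time of order $1$. The duration is restored in a time of order $1/h$: a spike that is too long accumulates more of the recovery variable, which speeds up its back.

### 4.3. *Conclusion*

Under (H), model (1) has impulses that are attracting, like nerve impulses, and that survive collisions, like solitons. A finite fibre can then sustain activity indefinitely, even when its membrane has a single, stable rest state.

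The theorems concern short impulses and small $\sigma/D$. We have not determined where crossing ceases as $\mu$ or $h$ grows, and we do not claim that the motion in Theorem 3 becomes exactly periodic.

## 5. Mathematical Appendix. Proofs of the theorems

### 5.1. *Plan of the proof and notation*

We first construct the impulse and deform it so that its two edges can move independently. We then split the linear part of (3) into two scalar parabolic equations and a remainder. One estimate, Proposition A4, controls all three configurations. The delay is computed last.

Several of the ideas are classical. The treatment of layer positions as unknowns follows Carr and Pego (1989) and Ei (2002). The separation of oppositely moving waves appears formally in Chikwendu and Kevorkian (1972). The comparison of a viscous wave kernel with drifting heat kernels is in the spirit of Hoff and Zumbrun (1995).

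We write $A\lesssim B$ for $A\le MB$, and $c$ for positive constants depending only on $\varepsilon,k_1$. By (H), $\sqrt h\le\mu$, $h/\mu\le\mu$, and $e^{-c\mu/h}\lesssim h^k$ for each fixed $k$. Put

$$E(\eta)=e^{-|\eta|/3},\qquad \psi=\varphi(2-\varphi)=\operatorname{sech}^2\nu X,\qquad H=-\partial_X^2+a-3\lambda\psi .$$

Then $\varphi'=\nu\psi$ and $H\psi=0$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(dX)$. Since $\psi>0$ and the essential spectrum of $H$ is $[a,\infty)$,

$$\langle Hf,f\rangle+\langle f,\psi\rangle^2\ge c\|f\|_2^2 . \tag{A1}$$

We write (3) as $\mathcal Lu=n(v)$, where

$$\mathcal Lu=u_{tt}-u_{xx}-h^2u_{xxt}+au_t+(a+b)u,\qquad n(v)=g(v)+av .$$

By (2), on bounded sets,

$$\begin{gathered}n(\Phi+y)=a\Phi+g_0(\Phi)+W(\Phi)(y+\mu)+O(y^2+\mu|y|+\mu^2|\Phi|),\\ n'(v)=n'(0)+W(v)+O(\mu|v|),\qquad n'(0)=O(\mu).\end{gathered} \tag{A2}$$

If $\varphi_1,\varphi_2$ are translates of $\varphi$ and $\psi_j=\varphi_j(2-\varphi_j)$, then

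$$|g_0(\varphi_1-\varphi_2)-g_0(\varphi_1)+g_0(\varphi_2)|+|W(\varphi_1-\varphi_2)-3\lambda(\psi_1+\psi_2)|\lesssim(2-\varphi_1)\varphi_2, \tag{A3}$$

because both polynomials vanish at $\varphi_1=2$ and at $\varphi_2=0$.

### 5.2. *Construction of the impulse. Proof of Theorem* 1(i)

Parametrize the speed by $\theta$ through $C^2-h\theta C=1-h^2$, $C>0$. Then $C=1+h\theta/2+O(h^2)$, and the wave system is

$$\ell^2V''-\ell\theta(V'-U')+g(V)-bU=0,\qquad U'=V-U. \tag{A4}$$

Let $(\theta,w)$ range over the square $|\theta-6\nu\mu|\le\mu^{3/2}$, $|w-\mu/\rho|\le\mu^{3/2}$. With $X=\eta/\ell$ and $Z=V+\rho U$, the system becomes

$$Z_{XX}-\theta Z_X-aZ+n(Z-\rho U)=\rho U_{XX}-\beta\theta U_X,\qquad U(\eta)=\int_{-\infty}^{\eta}e^{-\beta(\eta-\eta')}Z\,d\eta'.$$

We seek $Z=\Phi+z$, where $\Phi=\varphi_1-\varphi_2$, $\varphi_1=\varphi(X)$ and $\varphi_2=\varphi(X-w/\ell)$. We use the norms $|f|_0=\sup e^{h|X|/2}|f|$ and $|z|_1=|z|_0+|z_X|_0$. For $|z|_1\le\mu$ we have $|U|_0\lesssim\mu$. Since $U_X=\ell(Z-\beta U)$, we also have $|U_X|_1\lesssim h$.

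The equation for $z$ is

$$H_2z:=-z_{XX}+az-3\lambda(\psi_1+\psi_2)z=\Gamma_1\psi_1+\Gamma_2\psi_2+\mathcal N(z), \tag{A5}$$

where

$$\Gamma_1=3\lambda(\mu-\rho U|_{\eta=0})-\nu\theta,\qquad \Gamma_2=3\lambda(\mu-\rho U|_{\eta=w})+\nu\theta .$$

The term $\mathcal N$ consists of:

- the remainder in (A2), with $y=z-\rho U$;
- the exponentially small errors (A3);
- the expression $-\theta z_X-\rho U_{XX}+\beta\theta U_X$;
- the $O(h)$ errors made by freezing $U$ in the products $\psi_jU$.

Hence on the ball $|z|_1\le\mu$,

$$|\mathcal N(z)|_0\lesssim\mu^2,\qquad |\mathcal N(z)-\mathcal N(\tilde z)|_0\lesssim\mu|z-\tilde z|_1 .$$

**Lemma A1.** *There are linear maps $G,\Lambda_1,\Lambda_2$, continuous in $(\theta,w)$, such that*

$$H_2Gf=f-(\Lambda_1f)\psi_1-(\Lambda_2f)\psi_2,\qquad |Gf|_1+|\Lambda_1f|+|\Lambda_2f|\lesssim|f|_0 .$$

*Proof.* Let $z_0=(a-\partial_X^2)^{-1}f$, so that $|z_0|_1\lesssim|f|_0$. Choose numbers $\Lambda_j$ such that $(3\lambda z_0-\Lambda_j)\psi_j\perp\psi_j$, and solve

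$$(-\partial_X^2+a-3\lambda\psi_j)z_j=(3\lambda z_0-\Lambda_j)\psi_j,\qquad z_j\perp\psi_j .$$

Variation of constants gives $|z_j|+|\partial_Xz_j|\lesssim|f|_0\,\psi_j^{1/2}$. The sum $z_0+z_1+z_2$ solves the required equation up to the error $-3\lambda(\psi_1z_2+\psi_2z_1)$, whose norm is $O(e^{-c\mu/h})|f|_0$. A Neumann series removes this error. Each step is continuous in the parameters. ∎

The map $z\mapsto G\mathcal N(z)$ is a contraction of the ball. Its fixed point is continuous in $(\theta,w)$ and satisfies $|z|_1\lesssim\mu^2$. It solves (A5) if $\Gamma_j+\Lambda_j\mathcal N(z)=0$ for $j=1,2$.

Now $U|_{\eta=0}=O(\mu^2)$ and $U|_{\eta=w}=2w+O(\mu^2)$. So these two equations can be written as

$$\theta=6\nu\mu+O(\mu^2),\qquad w=\mu/\rho+O(\mu^2),$$

with continuous right-hand sides. Brouwer's theorem gives a solution in the square. This proves Theorem 1(i). ∎

The construction and (A4) also give

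$$\ell V'=\nu(\psi_1-\psi_2)+O(\mu^2E),\qquad \ell^2V''=O(E),\qquad V=O(\mu^2E)\ \text{ for }\eta\le-1. \tag{A6}$$

Since $\int V\,d\eta=\int U\,d\eta=\beta^{-1}\int Z\,d\eta$, we have moreover

$$\int V\,d\eta=\frac{2w}{\beta}+O(\mu^2),\qquad \int V^2d\eta=4w+O(\mu^2). \tag{A7}$$

### 5.3. *Impulses with moving edges*

Take a smooth cutoff $\chi$ equal to $0$ for $\eta\le0.4w$ and to $1$ for $\eta\ge0.6w$, with $|\chi^{(k)}|\lesssim\mu^{-k}$. For $|\zeta|\le w/10$ define an impulse of duration $w+\zeta$ by

$$\mathcal U(\eta,\zeta)=U(\eta)+\chi Y,\qquad Y=U(\eta-\zeta)-U(\eta)+B,$$

$$B=\big[U(w/2)-U(w/2-\zeta)\big]e^{-\beta(\eta-w/2)} .$$

The term $B$ is the extra recovery variable accumulated by the longer impulse.

**Lemma A2.** *Let $\tau(t),\zeta(t)$ be $C^2$ functions with $|\zeta|\le w/10$. Write $\dot\tau=\ell s_1$, $\dot\tau+\dot\zeta=\ell s_2$, $s=(s_1,s_2)$, and suppose $|s|\le1$. Put*

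$$\eta=t\pm x/C-\tau,\qquad X_1=\eta/\ell,\qquad X_2=(\eta-w-\zeta)/\ell .$$

*Then $u^\circ=\mathcal U(\eta,\zeta)$ and $v^\circ=u^\circ_t+u^\circ$ satisfy*

$$v^\circ=\varphi(X_1)-\varphi(X_2)+O(\mu E),\qquad (v^\circ,u^\circ)-(V,U)(\eta)=O(|\zeta|/h+h|s|), \tag{A8}$$

$$\mathcal Lu^\circ-n(v^\circ)=-2\nu s_1\psi(X_1)+2\nu(s_2+\kappa\zeta)\psi(X_2)+O\big((\mu|s|+\mu|\zeta|+h|\dot s|)E\big). \tag{A9}$$

*Proof.* First let $\tau$ and $\zeta$ be constant. The left side of (A9) is

$$(1-C^{-2})\mathcal U_{\eta\eta}-\ell^2\mathcal U_{\eta\eta\eta}+a\,\mathcal U_\eta+(a+b)\mathcal U-n(\mathcal U_\eta+\mathcal U),$$

where $1-C^{-2}=O(h\mu)$. It vanishes for $\eta\le0.4w$.

For $\eta\ge0.6w$ we have $\mathcal U=U(\eta-\zeta)+B$. Also $aB'+(a+b)B=0$ and $B'+B=-\rho B$. The expression therefore equals

$$\rho B\,n'(V(\eta-\zeta))+O(\mu|\zeta|E).$$

Since $U'=2+O(\mu)$ on $[0.2w,0.8w]$, the bracket in $B$ is $2\zeta(1+O(\mu))$. By (A2) and (A3) we obtain $6\lambda\rho\zeta\,\psi(X_2)+O(\mu|\zeta|E)$, and $6\lambda\rho=2\nu\kappa$.

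For the middle interval, differentiate (A4). On $[0.2w,0.8w]$ the function $p=V'+2\rho$ satisfies

$$\ell^2p''-\ell\theta p'-(a+O(\mu))p=O(\mu),\qquad |p|\lesssim1/h .$$

The maximum principle gives $|p|\lesssim\mu+h^{-1}e^{-c\mu/h}\lesssim\mu$ on $[0.25w,0.75w]$. The equation then gives $\ell|p'|+\ell^2|p''|\lesssim\mu$ on $[0.3w,0.7w]$. On that interval, therefore,

$$U''=-2\beta+O(\mu),\qquad \ell|U'''|+\ell^2|U''''|\lesssim\mu .$$

It follows that on $[0.4w,0.6w]$

$$Y'=U'(\eta-\zeta)-U'(\eta)-\beta B=O(\mu|\zeta|),\qquad \ell|Y''|+\ell^2|Y'''|\lesssim\mu|\zeta| .$$

As $Y=0$ at $\eta=w/2$, also $Y=O(\mu^2|\zeta|)$. Thus $\chi Y$, $(\chi Y)'$, $\ell(\chi Y)''$ and $\ell^2(\chi Y)'''$ are all $O(\mu|\zeta|)$ there, and so is the residual. Since $\psi(X_2)\lesssim\mu E$ for $\eta\le0.6w$, this proves (A9) for $s=0$.

Now let $\tau$ and $\zeta$ vary. By (A6), the derivatives of $\mathcal U$ of order $k=1,2,3$ in $(\eta,\zeta)$ are $O(h^{1-k}E)$, and

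$$\ell\,\mathcal U_{\eta\eta}=\nu\psi(X_1)-\nu\psi(X_2)+O(\mu E),\qquad \ell\,\mathcal U_{\eta\zeta}=\nu\psi(X_2)+O(\mu E).$$

We have $u^\circ_t=\mathcal U_\eta+\mathcal D\mathcal U$, where $\mathcal D=-\dot\tau\partial_\eta+\dot\zeta\partial_\zeta$. The main new term in the residual comes from $u^\circ_{tt}$ and equals

$$2\mathcal D\mathcal U_\eta=-2\nu s_1\psi(X_1)+2\nu s_2\psi(X_2)+O(\mu|s|E).$$

All other new terms are $O(h(|s|+|\dot s|)E)$. This proves (A9). The same bounds and (4) give (A8). ∎

### 5.4. *The linear equation*

Let $\mathcal KF=u_t+u$, where $\mathcal Lu=F$ with zero initial data. For $d=\pm1$ let $q=\mathcal T_dF$ solve

$$2(q_t-dq_x)-h^2q_{xx}+aq=F,\qquad q(0)=0 .$$

If $\mathcal G_t$ is the Gaussian density of variance $h^2t$, then

$$\mathcal T_dF(t,x)=\frac12\int_0^te^{-a(t-t')/2}\big(\mathcal G_{t-t'}*F(t')\big)\big(x+d(t-t')\big)\,dt'. \tag{A10}$$

Put $\mathcal R=\mathcal K-\mathcal T_1-\mathcal T_{-1}$ and $\|F\|_{ul}=\sup_x\|F\|_{L^2(x,x+1)}$. The next lemma shows that $\mathcal RF$ is small when $F$ is bounded and concentrated on short intervals.

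**Lemma A3.** *For some $c>0$, with $K(t)=(1+\sqrt h\,t^{-3/4})e^{-ct}$,*

$$\|\mathcal RF(t)\|\lesssim\int_0^tK(t-t')\|F(t')\|_{ul}\,dt',\qquad \|\mathcal KF(t)\|\lesssim\int_0^tK(t-t')\|F(t')\|\,dt'.$$

*If $\mathcal Lu=0$ and $v=u_t+u$, then $\|v(t)\|\le M'e^{-ct}\|(v,u)(0)\|$.*

*Proof.* Let $\gamma=(a+h^2\xi^2)/2$, and let $y$ solve

$$\ddot y+2\gamma\dot y+(\xi^2+a+b)y=0,\qquad y(0)=0,\quad \dot y(0)=1 .$$

The kernel $R(t,x)$ of $\mathcal R$ has the Fourier transform $\hat R=\dot y+y-e^{-\gamma t}\cos\xi t$. We claim that

$$|\hat R|+|\partial_\xi\hat R|\lesssim\frac{\gamma}{1+|\xi|}e^{-c\gamma t}+\mathbf 1_{|\xi|\ge h^{-2}}\,(h^2\xi)^{-2}e^{-ct/h^2}. \tag{A11}$$

Take $\xi\ge0$ and put $\xi_0=1+5a$. In cases 1, 3 and 4 below, $\gamma\gtrsim1+\xi$, so the term $e^{-\gamma t}\cos\xi t$ satisfies (A11) by itself.

1) Let $\xi\le\xi_0$. The equations for $y$ belong to a compact family of exponentially stable equations, which gives (A11).

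2) Let $\xi_0\le\xi\le h^{-2}$. Then $\gamma\le0.6\,\xi$. With $\omega=(\xi^2+a+b-\gamma^2)^{1/2}$,

$$\hat R=e^{-\gamma t}\Big(\cos\omega t-\cos\xi t+\frac{1-\gamma}{\omega}\sin\omega t\Big).$$

We have $\omega\ge0.8\,\xi$, $|\omega-\xi|\lesssim\gamma^2/\xi$, $|\omega_\xi-1|\lesssim\gamma^2/\xi^2$ and $\gamma_\xi\le2\gamma/\xi$. These give (A11) after powers of $\gamma t$ are absorbed in the exponential.

3) Let $h^{-2}\le\xi\le4h^{-2}$. In the time $t/h^2$, the function $y/h^2$ solves an equation with coefficients $(h^2\xi)^2+ah^2$ and $(h^2\xi)^2+(a+b)h^4$. These equations again belong to a compact stable family. So $\dot y+y$ and its $\xi$-derivative are $O(e^{-ct/h^2})$, and $\gamma$ is comparable to $h^{-2}$.

4) Let $\xi\ge4h^{-2}$. The characteristic roots $-p_1,-p_2$ are real, and

$$\dot y+y=\frac{(p_2-1)e^{-p_2t}-(p_1-1)e^{-p_1t}}{p_2-p_1}.$$

Here $p_1$ is comparable to $h^{-2}$, both $p_2$ and $p_2-p_1$ are comparable to $\gamma$, and $|\partial_\xi p_i|\lesssim p_i/\xi$. This gives (A11).

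The integral over $\xi$ of the square of the right side of (A11) is at most a constant times

$$(1+ht^{-3/2})e^{-ct}+h^{-2}e^{-ct/h^2}.$$

After decreasing $c$, this is $O(K(t)^2)$. Plancherel's theorem gives $\|(1+|x|)R(t)\|_{L^2(dx)}\lesssim K(t)$. The first estimate follows by the Cauchy–Schwarz inequality, and the second then follows from (A10).

For the last assertion, note that $u_1=e^{-t/h^2}u(0)$ satisfies $\mathcal Lu_1=(h^{-4}-ah^{-2}+a+b)u_1$. The difference $u-u_1$ has zero initial value, bounded initial velocity and an exponentially decaying source. The kernel of $\mathcal K$ has $L^1$ norm $O(K(t))$, which gives the assertion for $t\ge1$. For $t\le1$ it follows from well-posedness. ∎

### 5.5. *The main estimate*

We treat together the single impulse of Theorem 1, the pair of Theorem 2, and the even periodic family of Theorem 3. In the first two cases put $L=\infty$. In the third assume $L\ge2$.

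**Approximate solution.** Impulse $i$ has a direction $d_i=\pm1$ and parameters $\tau_i(t),\zeta_i(t)$. Put

$$\eta_i=t+d_ix/C-\tau_i,\qquad u^i=\mathcal U(\eta_i,\zeta_i),\qquad v^i=u^i_t+u^i .$$

Initially $\zeta_i=0$, and $\tau_i$ has the value prescribed in the theorem. The errors are $\tilde u=u-\sum u^i$ and $\tilde v=v-\sum v^i$.

The index $j$ runs over the edges of all impulses. Each edge has the direction $d_j$ of its impulse, and a coordinate $X_j$ and a velocity parameter $s_j$ as in Lemma A2. Write $X_j=d_j(x-x_j(t))/h$ and $\psi_j=\psi(X_j)$. Then

$$\dot x_j=-d_j+O\big(h(\mu+|s_j|)\big). \tag{A12}$$

**Motion of the edges.** We assign to each edge a part $\tilde v_j$ of the error, and let this part drive the edge:

$$\tilde v_j=\mathcal T_{d_j}f_j,\qquad f_j=(3\lambda\tilde v-m_j)\psi_j,\qquad m_j=\langle\tilde v_j,\psi_j\rangle,$$

$$s_j=-\frac{m_j}{2\nu}\ \text{ for a front},\qquad s_j=\frac{m_j}{2\nu}-\kappa\zeta_i\ \text{ for the back of impulse }i. \tag{A13}$$

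Given the solution $v$, this is a semilinear system for $\tau_i$, $\zeta_i$ and $\tilde v_j\in L^2$ with locally Lipschitz nonlinearity. It has a unique local solution. In the periodic case we solve it for one impulse and obtain the others by symmetry. Since $s_j(0)=0$, the initial error $\delta'=\|(\tilde v,\tilde u)(0)\|$ is at most $\delta$.

In the coordinates $(t,X_j)$,

$$2\partial_t\tilde v_j+2\vartheta_j\partial_X\tilde v_j+H\tilde v_j+m_j\psi=3\lambda(\tilde v-\tilde v_j)\psi,\qquad \vartheta_j=\frac{C-1}{h}-s_j . \tag{A14}$$

Put

$$N(t)=\|\tilde v(t)\|+\sup_j\|\tilde v_j(t)\|_2,\qquad |\zeta|=\sup_i|\zeta_i| .$$

Testing (A14) with $\psi$ shows that $m_j$ is $C^1$, and that $|\dot m_j|\lesssim N$ while $|s_j|\le1$. So $\tau_i$ and $\zeta_i$ are $C^2$, as Lemma A2 requires.

Fix $\alpha>0$ smaller than $1/8$, than $a/8$, and than a quarter of the constants $c$ in (A1) and Lemma A3. For a function of time put

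$$f^*(t)=\sup_{0\le t'\le t}e^{-\alpha(t-t')}|f(t')| .$$

Then $f^{**}=f^*$ and $\int_0^tK(t-t')|f(t')|\,dt'\lesssim f^*(t)$. Choose $\delta$ so that $\delta_1:=M'\delta'\le\mu^2$, with $M'\ge1$ from Lemma A3.

For two opposite impulses, $\eta_i+\eta_{i'}$ does not depend on $x$ and increases at the rate $2+O(h)$. We call its zero a *collision time*. (Outside the time interval under consideration, extend the $\tau_i$ as constants.) There are no collision times in Theorem 1, and there is one, $t_0$, in Theorem 2. In Theorem 3 they form a sequence $t_k$ with $t_{k+1}-t_k\ge L/2$. Define

$$\Theta(t)=\delta_1e^{-\alpha t}+\mu\sum_ke^{-\alpha|t-t_k|}+\frac{\mu}{L}.$$

Note that $\Theta^*=\Theta\lesssim\mu$.

**Proposition A4.** *Assume* (H) *and $L\ge L_0$. Then the solution and the functions in* (A13) *exist for all $t\ge0$, and*

$$N^*\lesssim\Theta+\mu|\zeta|^*,\qquad |\zeta|^*(t)\lesssim h\int_0^te^{-\kappa h(t-t')/2}\,\Theta(t')\,dt'. \tag{A15}$$

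*In particular, $N\lesssim\mu$ and $|\zeta|\lesssim\mu(h+1/L)$.*

*Proof.* We work on the maximal interval on which $N<\sqrt\mu$ and $|\zeta|<w/10$. There $|s_j|+|\dot s_j|\lesssim N+|\zeta|$.

*Step 1: the error equation.* Put

$$I=n\Big(\sum v^i\Big)-\sum n(v^i),\qquad J(t)=\Big\|\sum_{i\ne i'}|v^i||v^{i'}|\Big\| .$$

Since $n$ is a cubic with $n(0)=0$, and $\sum|v^i|\lesssim1$, we have $\|I\|\lesssim J$. By (A2), (A3) and (A8),

$$n'\Big(\sum v^i\Big)=3\lambda\sum\psi_j+O(\mu+J).$$

By (A13), the explicit terms of (A9) add up to $\sum m_j\psi_j$. Therefore

$$\mathcal L\tilde u=\sum f_j+I+F_0,\qquad \|F_0\|\lesssim(\mu+N+J)N+\mu|\zeta| . \tag{A16}$$

By (A8),

$$|v^i|\lesssim\mathbf 1_{|\eta_i|\le2w}+\mu E(\eta_i). \tag{A17}$$

We use $E(\eta_i)E(\eta_{i'})\le e^{-|\eta_i|/6}e^{-|\eta_i\pm\eta_{i'}|/6}$, with the plus sign for opposite impulses and the minus sign for parallel ones. Summation gives

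$$J\lesssim\sum_k\big(\mathbf 1_{|t-t_k|\le3w}+\mu e^{-|t-t_k|/4}\big)+\frac\mu L .$$

Since $w+\sqrt h\lesssim\mu$, it follows that

$$\int_0^tK(t-t')J(t')\,dt'\lesssim\Theta(t). \tag{A18}$$

*Step 2: the response to the edge sources.* We have $|f_j|\lesssim Ne^{-\nu|X_j|}$ and

$$\mathcal G_t*e^{-\nu|x|/h}\le2e^{at/8}e^{-\nu|x|/h}. \tag{A19}$$

So (A10) gives

$$|\mathcal T_df_j(t,x)|\lesssim N^*(t)\int_0^te^{-a(t-t')/4}\exp\Big(-\frac{\nu}{h}\big|x+d(t-t')-x_j(t')\big|\Big)dt'.$$

If $d=d_j$, then by (A12) the quantity under the modulus is $x-x_j(t)+O(h\sqrt\mu\,(t-t'))$. Hence

$$|\tilde v_j|\lesssim N^*e^{-\nu|X_j|}. \tag{A20}$$

If $d=-d_j$, that quantity is monotone in $t'$ with speed at least $1$. Parallel impulses are spaced $2L$ apart. So each unit interval of $t'$ contributes $O(h)$, even after summation over $j$. Hence $\|\sum\mathcal T_{-d_j}f_j\|\lesssim hN^*$.

Finally, $\|\sum f_j\|_{ul}\lesssim\sqrt h\,N$, so $\|\mathcal R\sum f_j\|\lesssim\mu N^*$.

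Put $r=\tilde v-\sum\tilde v_j$. By (A16) and Lemma A3, these bounds give

$$\|r-\mathcal K(I+F_0)\|\lesssim\delta_1e^{-\alpha t}+\mu N^*. \tag{A21}$$

Together with (A18), this yields

$$\|r\|^*\lesssim\Theta+\sqrt\mu\,N^*+\mu|\zeta|^*. \tag{A22}$$

*Step 3: stability of each edge.* Multiply (A14) by $\tilde v_j$ and integrate. The drift term disappears, and (A1) gives

$$\frac{d}{dt}\|\tilde v_j\|_2^2\le-c\|\tilde v_j\|_2^2+3\lambda\|(\tilde v-\tilde v_j)\psi_j\|_2\,\|\tilde v_j\|_2 .$$

Distinct edges of the same direction are at least $w/2$ apart. So by (A20),

$$\sum_{j'\ne j}\|\tilde v_{j'}\psi_j\|_2\lesssim(h+\Omega_j)N^*,\qquad \Omega_j=\sum_{d_{j'}=-d_j}e^{-\nu|x_j-x_{j'}|/h}. \tag{A23}$$

By (A12), the integral of $\Omega_j$ over any unit time interval is $O(h)$. Since $\tilde v_j(0)=0$, we obtain

$$\|\tilde v_j\|_2\lesssim\|r\|^*+hN^* .$$

We now pass to the supremum norm. At most four edges lie within distance $1$ of any point, and by (A20) all the others contribute $O(hN^*)$ near that point. Hence

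$$\|f_j\|_2\lesssim\|r\|+\sup_{j'}\|\tilde v_{j'}\|_2+hN^*\lesssim\|r\|^*+hN^* .$$

Convolution with $\mathcal G_t$ maps $L^2(dX)$ to $L^\infty$ with norm $O(t^{-1/4})$. So by (A10), $\|\tilde v_j\|$ obeys the same bound. Summing over the nearby edges gives $N\lesssim\|r\|^*+hN^*$. With (A22), and $\mu_0$ small, this is the first inequality in (A15).

*Step 4: the durations.* By (A13), $\dot\zeta_i=-\kappa\ell\zeta_i+O(hN)$. Thus

$$|\zeta(t)|\le\Xi(t):=Mh\int_0^te^{-\kappa\ell(t-t')}\big(\Theta+\mu|\zeta|^*\big)dt'.$$

Since $\dot\Xi\ge-\alpha\Xi$, we have $|\zeta|^*\le\Xi$. Therefore

$$\dot\Xi\le(-\kappa\ell+Mh\mu)\Xi+Mh\Theta\le-\tfrac12\kappa h\,\Xi+Mh\Theta .$$

This is the second inequality in (A15).

The collision times are at least $L/2$ apart, so $\sum_ke^{-\kappa h|t-t_k|/2}\lesssim1+1/(hL)$. Hence $|\zeta|\lesssim\mu(h+1/L)$ and $N\lesssim\mu$. For small $\mu_0$ and large $L_0$ these bounds give $|\zeta|\le w/20$ and $N\le\sqrt\mu/2$. Also, $\tilde u_t+\tilde u=\tilde v$ gives

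$$\|\tilde u(t)\|\lesssim\delta'e^{-t}+N^*(t). \tag{A24}$$

So all unknowns remain bounded on bounded time intervals, and the maximal interval is $[0,\infty)$. ∎

### 5.6. *Stability, crossing and reflection*

Theorem 3 follows from Proposition A4, (A8) and (A13). One takes for $\tau_1$ and $\tau_2$ the functions $\tau_i$ and $\tau_i+w+\zeta_i$ of an impulse with $k=0$.

In Theorem 2 there is a single collision time. Integration of (A15) gives

$$\int_0^\infty\big(N^*+|\zeta|^*\big)dt\lesssim\mu,\qquad |\zeta|\lesssim h\mu . \tag{A25}$$

Since $|\dot\tau_i|\lesssim hN$, each $\tau_i$ stays within $O(h\mu)$ of its initial value and tends to a limit $\tau_i(0)+T_i$. In particular, $t_0=t_c+O(h\mu)$. As $|V'|+|U'|\lesssim1/h$, statement (i) follows from (A8) and (A24).

For $t\ge t_c$, (A15) also gives

$$N^*(t)+\frac{|\zeta(t)|+|\tau_i(t)-\tau_i(0)-T_i|}{h}\lesssim\mu e^{-\kappa h(t-t_c)/2}.$$

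This proves statement (ii).

For a single impulse, $\Theta=\delta_1e^{-\alpha t}$. The same argument, with $\delta_1$ in place of $\mu$ and $0$ in place of $t_c$, proves Theorem 1(ii). ∎

### 5.7. *End of the proofs. The delay*

It remains to prove Theorem 2(iii). By symmetry it suffices to treat the impulse with $d=1$. Let $j$ be its front, and denote the potentials of the two impulses by $v^+$ and $v^-$. All time integrals below are over $(0,\infty)$. By (A13),

$$T_+=-\frac{\ell}{2\nu}\int m_j\,dt .$$

We now know that $\vartheta_j=O(\mu)$. Test (A14) with $\psi$ and integrate in time. Since $m_j$ vanishes at $0$ and at $\infty$, (A25) gives

$$\|\psi\|_2^2\int m_j\,dt=3\lambda\int\langle\tilde v-\tilde v_j,\psi^2\rangle\,dt+O(\mu^2).$$

We have $\int J\,dt\lesssim\mu$, and hence $\int\|F_0\|\,dt\lesssim\mu^2$ by (A16) and (A25). By (A21) and (A23), we may therefore replace $\tilde v-\tilde v_j$ by $\mathcal KI$ with an error $O(\mu^2)$. We examine the three parts of $\mathcal KI$.

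By (A17), $\int\|I\|_{L^2(dx)}\,dt\lesssim\mu^{3/2}$. So $\mathcal RI$ contributes $O(\mu^{3/2})$, by Lemma A3.

Again by (A17), $\iint|I|\,dx\,dt\lesssim\mu^2$. By (A10), (A19) and Fubini's theorem, the contribution of $\mathcal T_{-1}I$ is at most a constant times

$$\iint|I(t',x)|\ \frac1h\int_{t'}^\infty e^{-\nu|x+t-t'-x_j(t)|/h}\,dt\ dx\,dt'\lesssim\mu^2 .$$

The function $q=\mathcal T_1I$ satisfies $2q_t+2\vartheta_jq_X-q_{XX}+aq=I$ in the coordinates $(t,X_j)$. It vanishes at $t=0$, tends to zero as $t\to\infty$, and has $\int\|q\|\,dt\lesssim\mu$. Test with $\psi$ and use $a\psi-\psi''=3\lambda\psi^2$. This gives

$$3\lambda\int\langle q,\psi^2\rangle\,dt=\int\langle I,\psi\rangle\,dt+O(\mu^2).$$

Since $\|\psi\|_2^2=4/(3\nu)$, we conclude that

$$T_+=-\frac{3\ell}{8}\Big(\int\langle I,\psi\rangle\,dt+O(\mu^{3/2})\Big). \tag{A26}$$

By (2),

$$I=3\lambda v^+v^-(2-2\mu-v^+-v^-).$$

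The region $|X|>w/(2\ell)$ contributes an exponentially small amount to (A26). Fix $X$ outside that region. Then $v^+=\varphi(X)+O(\mu)$, while $\eta_-$ increases from below $-1$ to $\infty$ at the rate $2+O(h)$. The bound $|\zeta|\lesssim h\mu$, the definition of $\mathcal U$ and (A6) give

$$|v^--V(\eta_-)|\lesssim\mu\mathbf 1_{|\eta_-|\le3w}+\mu^2E(\eta_-).$$

So by (A6) and (A7),

$$\int v^-dt=\frac w\beta+O(\mu^2),\qquad \int(v^-)^2dt=2w+O(\mu^2),\qquad \int|v^-|\,dt\lesssim\mu .$$

Using $\psi\,dX=d\varphi/\nu$ and $\lambda=2\nu^2$, we obtain

$$\int\langle I,\psi\rangle\,dt=6\nu w\int_0^2\varphi\Big(\frac{2-\varphi}{\beta}-2\Big)d\varphi+O(\mu^2)=-8\nu w\Big(3-\frac1\beta\Big)+O(\mu^2).$$

Substitution in (A26) gives the formula of Theorem 2(iii). The delay is positive because $\beta>1$. ∎
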